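# Deep Graph Convolutions without Neighbor Explosion: Dequantizing Nonlinear Quantum GCNs at Cost Linear in Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum graph convolutional networks (QGCNs) are designed for graphs too large to process classically. When the activation functions are kept, known sampling guarantees grow exponentially with the number of layers $K$. We show that the true dependence is linear. For a ReLU network with weights of norm at most one, on any undirected graph, a classical algorithm evaluates the output and the cost to precision $\varepsilon$ with $K\exp(O(\log^4(1/\varepsilon)))$ local queries. On regular graphs, any 1-Lipschitz activation fixing zero is allowed. The bound is independent of the size, degrees, rank and spectral gap of the graph, and of the number of features. It is optimal in $K$, and at fixed width and precision no quantum algorithm improves the worst-case running time by more than a constant factor.

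## 1 Introduction

A graph convolutional network (GCN) alternates averaging over neighbors with a nonlinear map at each node [1]. After $K$ layers, one node can depend on exponentially many others. This *neighbor explosion* is a basic obstacle to running deep networks on large graphs.

Liao, Zhang and Ferrie [2] proposed processing all nodes in superposition. Iosif et al. [3, 4] analyzed the trainability of this model without activations, and dequantized it by Tang's method [5] when the adjacency matrix of an $N$-node graph has rank $O(N^{0.09})$. Their analysis leaves room for an advantage on high-rank graphs and for the nonlinear model. Whether quantum graph networks have a provable advantage on classical data is listed as open in [6].

Without activations, rank is no obstacle, since powers of the adjacency matrix can be sampled by random walks [7, 8]. With activations, a single walk gives a biased answer. Sato et al. [9] showed that recursive neighbor sampling evaluates any given node with $\tilde O(\varepsilon^{-2K})$ queries. Multilevel estimators for nested expectations improve the dependence on $\varepsilon$ at constant depth [10], and their quantum version costs $O(\varepsilon^{-1}\log^{3K+1}(1/\varepsilon))$ [11]. Polynomial dependence on depth is known at fixed precision for optimal stopping, a particular scalar recursion [12]. We know of no published subexponential bound for nonlinear GCNs.

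Here we prove a bound that is linear in $K$, in the error norm natural to amplitude encoding. At fixed precision, a deep nonlinear GCN costs as much as a constant number of random walks of length $K$.

## 2 Preliminaries: The Nonlinear QGCN

Let $\tilde A$ be the symmetric, nonnegative adjacency matrix of a weighted graph with self-loops. Let $\tilde D$ be the diagonal matrix of degrees $\deg v=\sum_u\tilde A_{vu}$, and let $\hat A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$. From features $X\in\mathbb R^{N\times C}$, the network computes

$$H^{(0)}=X,\qquad H^{(l)}=\sigma\big(\hat AH^{(l-1)}W^{(l)}\big),\qquad l=1,\dots,K. \tag{1}$$

The quantum model stores $X$ and the labels $Y$ as amplitudes, so that $\|X\|_F=\|Y\|_F=1$. Its ideal output is the subnormalized state with amplitudes $H^{(K)}$, and a Hadamard test estimates the cost

$$L_{QGCN}=-\mathrm{Re}\langle\psi_{out}|\psi_Y\rangle=-\langle Y,H^{(K)}\rangle_F. \tag{2}$$

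Complex amplitudes are included by identifying $\mathbb C^C$ with $\mathbb R^{2C}$.

## 3 Classical Simulability and Query Bounds

**Assumptions.** We require two properties of the network.

- **(A1)** The weights have operator norm at most one, as unitary ansätze do. The activation is 1-Lipschitz and $\sigma(0)=0$.
- **(A2)** Either $\sigma(cx)=c\,\sigma(x)$ for all $c>0$, as for ReLU and leaky ReLU, or the graph is regular, as assumed in [3].

A *query* returns a degree, a row of $X$ or $Y$, or a neighbor chosen in proportion to edge weight using a random number supplied by the algorithm. In an unweighted graph, the last of these is an adjacency-list lookup. To estimate the cost, we also sample nodes with probability $|Y_v|^2$, which for one-hot labels means picking a random labeled node. Arithmetic operations and evaluations of $\sigma$ have unit cost.

**Results.** Throughout, $0<\varepsilon\le1/2$ and all implied constants are absolute.

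**Theorem 1** *Assume (A1) and (A2). A classical algorithm, after fixing its random seed, gives access to the rows of a matrix $\hat H$ such that*

$$\mathbb E\,\|\hat H-H^{(K)}\|_F^2\le\varepsilon^2\|X\|_F^2.$$

*The expected number of queries needed for one row is at most*

$$K\cdot\exp\big(O(\log^4(1/\varepsilon))\big). \tag{3}$$

*The expected time is $O(C^2)$ times this bound, and the expected memory is $K\,\mathrm{poly}(C/\varepsilon)$ words.*

**Corollary 2** *The cost (2) can be estimated to root-mean-square error $\varepsilon$ within the same bounds. If the graph is regular and all rows of $X$ have equal norm, a basis measurement of $|\psi_{out}\rangle$, including its failure outcome, can be sampled to total variation distance $\varepsilon$ within these bounds as well.*

If layer $l$ has Lipschitz constant $c_l>0$ instead of one, dividing $H^{(l)}$ by $c_1\cdots c_l$ gives Theorem 1 with error $\varepsilon c_1\cdots c_K\|X\|_F$.

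**Method.** The proof has three steps.

1. The layers between depths $t$ and $2t$, which we call an *octave*, can be replaced by $O(\varepsilon^{-2})$ blocks. Each block averages once over a long random walk and then acts nodewise.
2. A run of $d$ octaves can be evaluated with $\exp(\sqrt d\,\mathrm{polylog}(d/\varepsilon))$ walks. We run the network on a small sampled tree and use the result to correct a global approximation.
3. The walks $d$ octaves below the output have expected length $O(K2^{-d})$. Their length falls faster than their number grows, so the total is linear in $K$.

Step 1 combines the decay of Dirichlet energy in GCNs [13] with the variational error analysis of implicit Euler schemes [14]. Its blocks resemble PageRank propagation [15]. Step 2 borrows ideas from control variates for GCNs [16], scenario decomposition [17], projection methods for monotone operators [18], multilevel preconditioners [19] and local simulation of iterative algorithms [20]. Its main new ingredient is the construction of the tree and its mixing matrices (Lemma 11).

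## 4 Note on Optimality and Quantum Advantage

Standard reductions from search [21] and parity [22] show that the dependence on $K$ cannot be improved.

**Proposition 3** *Consider ReLU networks with $C=2$ and orthogonal weights on unweighted regular graphs. Estimating (2) within $1/5$, with success probability $2/3$, requires $\Omega(K)$ classical or $\Omega(\sqrt K)$ quantum graph queries, even for known weights. If the weights are part of the input, a quantum algorithm must also query them $\Omega(K)$ times.*

**Time and queries.** At fixed $C$ and fixed small $\varepsilon$, the worst-case time is therefore $\Theta(K)$ on both classical and quantum computers. In graph queries alone, the speed-up is at most quadratic. Quantum fast-forwarding [23] attains this for the model without activations.

**Space–time trade-off.** The circuits studied in [3] save exponentially in either space or time, relative to processing the whole graph. Given local access to the data, Theorem 1 obtains both savings at once and keeps the activations. If $C$ and $1/\varepsilon$ are polylogarithmic in $N$, the time is $K\exp(O((\log\log N)^4))$ and the memory is $K\,\mathrm{polylog}N$. Any training procedure that uses the circuit only through estimates of (2) can use Corollary 2 instead.

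## 5 Discussion and Outlook

Under (A1) and (A2), neither high rank nor nonlinearity makes a deep QGCN hard to simulate. The result has several limits. The dependence on $1/\varepsilon$ is quasi-polynomial with large constants, and we have not determined whether it can be made polynomial. The error is measured in Frobenius norm, as for a quantum state, so it does not control every individual node as [9] does. The time bound also leaves open an advantage when $C$ is exponentially large.

It remains to decide whether the quadratic saving in graph queries survives the activations, and whether the linear bound holds without (A2) or with attention. Signed polynomial filters are a separate matter, since exponential separations are known for general matrix functions [24].

# APPENDIX

Appendix A rewrites the network in terms of a random walk. Appendices B, C and D carry out the three steps of the proof. Appendix E gives the lower bounds, and Appendix F proves the spectral estimate used in Appendix C.

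## A Graph preliminaries

Let $P=\tilde D^{-1}\tilde A$ be the random-walk matrix. For functions from the nodes to $\mathbb R^C$, put

$$\langle f,g\rangle=\sum_v\deg v\;f(v)\cdot g(v).$$

In this inner product, $P$ is a self-adjoint contraction. Setting $h_l(v)=H^{(l)}_v/\sqrt{\deg v}$ gives $\|h_l\|=\|H^{(l)}\|_F$ and

$$h_l=\phi_l(Ph_{l-1}),\qquad \phi_l(a)=\sigma\big(\sqrt{\deg v}\;aW^{(l)}\big)/\sqrt{\deg v}.$$

By (A2), $\phi_l$ does not depend on $v$. By (A1) it is *nonexpansive*, by which we mean 1-Lipschitz and fixing zero. Such maps act on functions nodewise.

We use the energy

$$\mathcal E(f)=\|f\|^2-\|Pf\|^2=\tfrac12\sum_{u,v}\deg u\;(P^2)_{uv}\,|f(u)-f(v)|^2 \tag{4}$$

and the edge distance $\Gamma(f,g)=\sum_{u,v}\tilde A_{uv}|f(u)-g(v)|^2$. Expanding the squares shows that

$$\Gamma(f,g)=\|Pf-g\|^2+\mathcal E(f)=\|f-Pg\|^2+\mathcal E(g). \tag{5}$$

Both are sums of squared distances, so every nonexpansive $\phi$ satisfies $\mathcal E(\phi f)\le\mathcal E(f)$ and $\Gamma(\phi f,\phi g)\le\Gamma(f,g)$.

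**Lemma 4** *The sequence $\mathcal E_l=\mathcal E(h_l)$ is nonincreasing, and $\sum_{l=0}^K\mathcal E_l\le\|h_0\|^2$.*

*Proof.* We have $\mathcal E_{l+1}\le\mathcal E(Ph_l)\le\mathcal E_l$, because $P^2(I-P^2)\preceq I-P^2$. For the sum, add the inequalities $\mathcal E_l\le\|h_l\|^2-\|h_{l+1}\|^2$ for $l<K$ and $\mathcal E_K\le\|h_K\|^2$. $\square$

## B Collapsing the depth

### B.1 One block

We first compare the network with its nodewise maps alone.

**Lemma 5** *Let $\psi=\phi_{l+2m}\circ\dots\circ\phi_{l+1}$. For every function $w$,*

$$\|h_{l+2m}-\psi w\|^2\le\|h_l-w\|^2+m\big(\mathcal E(w)-\mathcal E_{l+2m}\big).$$

*Proof.* Using both forms of (5),

$$\begin{aligned}\|h_{l+2}-\phi_{l+2}\phi_{l+1}w\|^2&\le\|Ph_{l+1}-\phi_{l+1}w\|^2\\&=\Gamma(\phi_{l+1}Ph_l,\phi_{l+1}w)-\mathcal E_{l+1}\\&\le\Gamma(Ph_l,w)-\mathcal E_{l+1}\\&\le\|h_l-w\|^2+\mathcal E(w)-\mathcal E_{l+1}.\end{aligned}$$

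Apply this $m$ times. The successive images of $w$ have energy at most $\mathcal E(w)$, and each subtracted energy is at least $\mathcal E_{l+2m}$. $\square$

The term $\mathcal E(w)$ is canceled by one application of the PageRank kernel

$$R_m=\big(I+m(I-P^2)\big)^{-1}=\sum_{j\ge0}\frac{m^j}{(1+m)^{j+1}}P^{2j}.$$

This is a self-adjoint Markov kernel, sampled by a walk of expected length $2m$.

**Lemma 6** *With $\psi$ as above, every function $g$ satisfies*

$$\|h_{l+2m}-\psi(R_mg)\|^2\le\|h_l-g\|^2+m(\mathcal E_l-\mathcal E_{l+2m}).$$

*Proof.* Put $w=R_mg$, so that $g-w=m(I-P^2)w$. By convexity of $\mathcal E$,

$$\|h_l-g\|^2\ge\|h_l-w\|^2-2m\langle h_l-w,(I-P^2)w\rangle\ge\|h_l-w\|^2+m(\mathcal E(w)-\mathcal E_l).$$

Combine this with Lemma 5. $\square$

### B.2 The collapsed network

Fix a power of two $n\ge2$. The *collapsed network* has three parts.

1. The first $2n+(K\bmod2)$ layers, or all layers if there are fewer, are unchanged. We call them the *initial stretch*.
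2. Octave $o=0,1,\dots$ consists of $n$ blocks with $m=2^o$. Each block replaces the next $2m$ layers by $g\mapsto\psi(R_mg)$. We stop before the first block that would pass layer $K$.
3. The remaining layers, of which there is an even number, are applied without averaging.

**Proposition 7** *The output of the collapsed network is within $\sqrt{2/n}\,\|h_0\|$ of $h_K$.*

*Proof.* A block with parameter $m$ starts at a depth $l\ge2nm$. By Lemmas 6 and 4, the squared error after the last block is at most

$$\frac1{2n}\sum_{j<K}j(\mathcal E_j-\mathcal E_{j+1})\le\frac1{2n}\sum_j\mathcal E_j\le\frac{\|h_0\|^2}{2n}.$$

Suppose the remaining $2m'$ layers start at depth $l$, so that $l\ge2nm'$. Lemma 5 with $w=h_l$ shows that omitting their averaging has squared error at most $m'\mathcal E_l\le\|h_0\|^2/(2n)$. Their nodewise maps do not enlarge the earlier error, so the triangle inequality finishes the proof. $\square$

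## C Evaluating a run of octaves

Let $Q_1,\dots,Q_d$ be the kernels $R_m,R_{2m},\dots,R_{2^{d-1}m}$. We also allow $d=1$ with $Q_1=P$. Put $\ell=nd$, and let $P_l=Q_o$ for $(o-1)n\le l<on$. Given a function $g_0$ and nonexpansive maps $\psi_l$, consider

$$g_{l+1}=\psi_l(P_lg_l),\qquad0\le l<\ell.$$

An *operation* is one evaluation of $g_0$ or of some $\psi_l$, one sample from some $Q_o(v,\cdot)$, or $O(C)$ arithmetic steps.

**Proposition 8** *For $0<\eta\le1/2$, there are random functions $\hat g_1,\dots,\hat g_\ell$ with $\mathbb E\|\hat g_l-g_l\|^2\le\eta^2\|g_0\|^2$. Any one of their values can be computed in*

$$\exp\big(O\big((\sqrt d+\log n)\log^2(\ell/\eta)\big)\big)$$

*operations.*

The rest of this appendix proves the proposition. Norms are measured in units of $\|g_0\|$, which the algorithm does not need to know.

### C.1 Rescaling

Put $\gamma=1-1/\ell$, so that $\gamma^\ell\ge1/4$. Define

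$$f^\star_l=\gamma^lg_l,\qquad T_l=\gamma P_l,\qquad\Psi_l(a)=\gamma^{l+1}\psi_l(\gamma^{-l-1}a).$$

Each $\Psi_l$ is nonexpansive, and $f^\star_{l+1}=\Psi_l(T_lf^\star_l)$. Set $T_\ell=0$ and $M_l=I-T_l^2$.

A symbol without a layer index denotes the direct sum over $l=1,\dots,\ell$, and $\|e\|_M^2=\langle e,Me\rangle$. Then $I/\ell\preceq M\preceq I$ and $\|f^\star\|\le\sqrt\ell$.

### C.2 The sampled tree

A *spider* has a center $v_0$ and $d$ independent legs. Leg $o$ lists the first $n$ nodes visited after $v_0$ by a $Q_o$-walk. For each $o\ge2$, the spider also has an independent *switch time* $x_o$, uniform among the integers in $[(o-1)n,on)$. Layer $l$ is assigned to leg $1+\#\{o:x_o<l\}$.

For a function $z$ assigning a vector in $(\mathbb R^C)^n$ to each spider, put

$$\|z\|^2=\sum_{v_0}\deg v_0\;\mathbb E\Big[\frac1n\sum_{i=1}^n|z_i|^2\Big].$$

Let $J_lf$ list the values of $f$ along the leg of layer $l$. The degree measure is invariant under every $Q_o$, so $J_l$ is an isometry.

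By reversibility, $(J_l^*z)(v)$ is the expectation of $z_i$ in the following experiment. Draw the switch times and a uniform index $i$, place $v$ at position $i$ of the leg of layer $l$, and grow the rest of the spider from it by random walks.

We now define the matrices that imitate averaging on a leg. Write $n=2^q$. For $1\le k\le q$, let $\Pi_k^+$ project onto vectors in $\mathbb R^n$ that are constant on each dyadic interval of length $2^k$. Let $\Pi_k^-$ project onto such vectors multiplied entrywise by $(-1)^i$. With $\Pi^\pm_{q+1}=0$, the projections $\Delta_k^\pm=\Pi_k^\pm-\Pi_{k+1}^\pm$ are mutually orthogonal and sum to $I$. Define

$$\mathsf B=\sum_{k=1}^q(1-\beta_k)(\Delta_k^+-\Delta_k^-),\qquad\beta_k=2^{-k}\ \ (k<q),\qquad\beta_q=\frac1{n\sqrt d}. \tag{6}$$

For $l<\ell$, set $B_l=(1-d^{-1/2})\Pi_q^+$ if $l$ is a switch time, and $B_l=\mathsf B$ otherwise. Set $B_\ell=0$. Every $B_l$ is symmetric, with norm at most $\gamma$. Finally, put

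$$\tilde M_l=I-B_l^2,\qquad G_l=J_l-B_lJ_{l+1}T_l,$$

where terms containing $T_\ell$ are zero. Lemma 11 in Appendix F shows that

$$\|\tilde M^{-1/2}GM^{-1/2}\|^2\le\kappa:=43(q+\sqrt d). \tag{7}$$

### C.3 The exact correction

Let $f=(f_1,\dots,f_\ell)$ be any approximation of $f^\star$, and let $f_0=g_0$. On each spider, run the forward pass

$$z_0=0,\qquad z_{l+1}=\Psi_l\big(J_{l+1}T_lf_l+B_lz_l\big)-J_{l+1}f_{l+1}. \tag{8}$$

Define the corrected approximation

$$U(f)=f+\kappa^{-1}M^{-1}G^*z. \tag{9}$$

**Lemma 9** *For every $f$, we have $\|f^\star-U(f)\|_M^2\le(1-1/\kappa)\|f^\star-f\|_M^2$.*

*Proof.* Put $e=f^\star-f$, with $e_0=0$. Compare (8) with $J_{l+1}f^\star_{l+1}=\Psi_l(J_{l+1}T_lf^\star_l)$. Since $\Psi_l$ is nonexpansive,

$$\|z_{l+1}-J_{l+1}e_{l+1}\|\le\|B_lz_l-J_{l+1}T_le_l\|.$$

The right side vanishes for $l=0$ and for $l=\ell$. Summing the squares gives

$$\sum_{l=1}^\ell\|z_l-J_le_l\|^2\le\sum_{l=1}^\ell\|B_lz_l-J_{l+1}T_le_l\|^2. \tag{10}$$

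After expansion, this reads $\|z\|_{\tilde M}^2+\|e\|_M^2\le2\langle z,Ge\rangle$. Taking adjoints in (7) gives $\|M^{-1/2}G^*z\|^2\le\kappa\|z\|_{\tilde M}^2$. Hence

$$\|e-\kappa^{-1}M^{-1}G^*z\|_M^2\le\|e\|_M^2-\frac2\kappa\langle z,Ge\rangle+\frac1\kappa\|z\|_{\tilde M}^2\le\Big(1-\frac1\kappa\Big)\|e\|_M^2.\qquad\square$$

Inequality (10) also gives $\|z\|\le\|e\|+\gamma\|z\|+\gamma\|e\|$, so

$$\|z\|\le2\ell\|e\|. \tag{11}$$

### C.4 The sampled correction

Let $s=\lceil192^2\ell^7/\eta^2\rceil$. One *round* replaces (9) by the following procedure.

- **(a)** For $0\le l<\ell$, let $a_l(v)$ be $\gamma$ times the mean of $f_l$ over $s$ independent samples from $P_l(v,\cdot)$.
- **(b)** Define $\hat z$ by (8), with $a_l$ in place of $T_lf_l$.
- **(c)** Truncate the series $M_l^{-1}G_l^*\hat z_l=\sum_{j\ge0}T_l^{2j}(J_l^*\hat z_l-T_lJ_{l+1}^*B_l\hat z_l)$ to $j<s$. At a node $v$, each of its $2s$ terms is an expectation over a walk followed by a spider. Estimate each term with $s^3$ independent samples, and add $\kappa^{-1}$ times their sum to $f_l(v)$.

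The random numbers for (a) and (c) are drawn independently, once per round, and reused at every node. Each iterate is therefore a well-defined function on the whole graph, and Lemma 9 applies to it. The variance bounds below are sums over nodes, so they need no independence between nodes.

*Proof of Proposition 8.* Start from $f=0$. Write $\|\cdot\|_{\rm rms}=(\mathbb E\|\cdot\|^2)^{1/2}$, and let $\delta_r^2=\mathbb E\|f^\star-f\|_M^2$ after $r$ rounds. We show inductively that $\delta_r\le\sqrt\ell$, which holds for $r=0$.

Under this hypothesis, $\|e\|_{\rm rms}\le\ell$, and (11) gives $\|z\|_{\rm rms}\le2\ell^2$. The tuple $(f_0,\dots,f_{\ell-1})$ has root-mean-square norm at most $2\ell$. By invariance of the degree measure, the errors $a_l-T_lf_l$ have total root-mean-square norm at most $2\ell/\sqrt s$.

From (8),

$$\|\hat z_{l+1}-z_{l+1}\|\le\|a_l-T_lf_l\|+\gamma\|\hat z_l-z_l\|.$$

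Thus $\|\hat z-z\|_{\rm rms}\le2\ell^2/\sqrt s$ and $\|\hat z\|_{\rm rms}\le4\ell^2$. Since $\|M^{-1}G^*\|\le2\ell$, the estimate of $M^{-1}G^*z$ has three errors:

- Replacing $z$ by $\hat z$ contributes at most $4\ell^3/\sqrt s$.
- Truncation contributes at most $2\ell\gamma^{2s}\cdot4\ell^2\le4\ell^3/\sqrt s$, because $\gamma^{2s}\le\ell/(2s)$ and $s\ge\ell^2$.
- Sampling contributes at most $2s\cdot s^{-3/2}\cdot4\ell^2\le4\ell^3/\sqrt s$. Here we use that one sample of one term has degree-weighted second moment at most $\|\hat z_l\|^2$.

With $\zeta=24\ell^3/\sqrt s\le\eta/(8\sqrt\ell)$, Lemma 9 now gives

$$\delta_{r+1}\le\Big(1-\frac1{2\kappa}\Big)\delta_r+\frac\zeta{2\kappa}.$$

This closes the induction and yields $\delta_r\le e^{-r/(2\kappa)}\sqrt\ell+\zeta$. After $\rho=\lceil2\kappa\ln(8\ell/\eta)\rceil$ rounds, output $\hat g_l=\gamma^{-l}f_l$. Its root-mean-square error is at most $4\sqrt\ell\,\delta_\rho\le\eta$.

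Values are computed recursively, only when requested. One value of an iterate needs $\mathrm{poly}(s)$ operations and $\mathrm{poly}(s)$ values of the previous iterate. The total is $s^{O(\rho)}$, as claimed. $\square$

## D Assembling the algorithm

*Proof of Theorem 1.* Let $n$ be the least power of two with $n\ge8/\varepsilon^2$, and put $\Lambda=\log_2(1/\varepsilon)$. By Proposition 7, collapsing the network costs error at most $\varepsilon\|h_0\|/2$.

Suppose there are $p$ nonempty octaves, numbered $0,\dots,p-1$, so that $2^p\le K$. Group them starting from the output: *segment* $i\ge0$ consists of the octaves with $2^i\le p-o<2^{i+1}$. It contains at most $2^i$ octaves, and each of its blocks satisfies

$$m\le K\,2^{-2^i}. \tag{12}$$

Apply Proposition 8 to segment $i$ with $\eta_i=2^{-i}\varepsilon/12$. Apply it to the initial stretch with $d=1$, $Q_1=P$, accuracy $\varepsilon/12$, and $4n$ in place of $n$. An incomplete run is padded with steps having $\psi_l=\mathrm{id}$, and read at its last true layer. Each application has its own seed, and its input $g_0$ is the random function produced by the part below it. Finally, apply the remaining nodewise maps and multiply by $\sqrt{\deg v}$ to obtain $\hat H_v$.

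**Error.** Each exact part is nonexpansive. Suppose its input has root-mean-square error $x\|h_0\|$ and it is evaluated with accuracy $\eta$. Its output then has error at most $(x+\eta(1+x))\|h_0\|$. The accuracies sum to at most $\varepsilon/4$, so the accumulated relative error is at most $e^{\varepsilon/4}-1\le\varepsilon/2$. Adding the collapse error proves the accuracy claim.

**Cost.** Let $S_i$ be the operation bound for one value of segment $i$, so that

$$\log S_i=O\big((2^{i/2}+\Lambda)(\Lambda+i)^2\big).$$

One output row causes at most $S_0\cdots S_i$ operations in that segment. Summing the logarithms gives

$$\log_2(S_0\cdots S_i)=O\big(2^{i/2}(\Lambda+i)^2+(\Lambda+i)^4\big)\le2^{i-1}+O(\Lambda^4). \tag{13}$$

The last step uses $c\,2^{i/2}\Lambda^2\le2^{i-2}+c^2\Lambda^4$ and $2^{i/2}i^2+i^4=o(2^i)$.

The pattern of recursive calls does not depend on the random numbers that drive the walks. By (12), each walk or block map in segment $i$ uses $O(K2^{-2^i})$ queries or layer evaluations in expectation. All segments together therefore use at most

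$$K\,2^{O(\Lambda^4)}\sum_{i\ge0}2^{-2^{i-1}}=K\,2^{O(\Lambda^4)}.$$

Every nonempty segment has $2^i\le p\le\log_2K$. By (13), the initial stretch is evaluated at most $\sqrt K\,2^{O(\Lambda^4)}$ times, at cost $2^{O(\Lambda^3)}$ each. The final nodewise maps add at most $K$ layer evaluations. A layer evaluation takes time $O(C^2)$, which proves (3) and the time bound.

**Memory.** Segment $i$ stores the random numbers of $\mathrm{poly}(2^i/\varepsilon)$ walks and a recursion stack of $C\,\mathrm{poly}(2^i/\varepsilon)$ words. The initial stretch stores $C\,\mathrm{poly}(1/\varepsilon)$ words. By (12), the expected total, including the weights, is $K\,\mathrm{poly}(C/\varepsilon)$. $\square$

*Proof of Corollary 2.* Draw $v$ with probability $|Y_v|^2$. Given $\hat H$, the quantity $Y_v\cdot\hat H_v/|Y_v|^2$ has mean $\langle Y,\hat H\rangle_F$ and second moment at most $\|\hat H\|_F^2$. The average of $\lceil\varepsilon^{-2}\rceil$ samples estimates $-L_{QGCN}$ with mean squared error at most $\varepsilon^2+\varepsilon^2\,\mathbb E\|\hat H\|_F^2\le5\varepsilon^2$.

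For the second claim, $\hat A$ is stochastic, so every row of $H^{(K)}$ has norm at most $N^{-1/2}$. Project the rows of $\hat H$ onto that ball, which does not increase the error. Draw $v$ uniformly, return $(v,c)$ with probability $N|\hat H_{vc}|^2$, and report failure otherwise. By Cauchy–Schwarz, the total variation error is at most $2\,\mathbb E\|\hat H-H^{(K)}\|_F\le2\varepsilon$. Rescaling $\varepsilon$ gives both claims. $\square$

## E Lower bounds

*Proof of Proposition 3.* Let $K\ge2$, and choose $a$ with $K/2<2^a\le K$. Let $b$ be a bit string indexed by $\mathbb F_2^a$, with $b_0=0$ and Hamming weight $|b|\le1$.

The nodes are the pairs $(c,u)\in\mathbb F_2\times\mathbb F_2^a$, and the $j$-th neighbor of $(c,u)$ is $(c+b_j,u+j)$. This graph is undirected and regular, and $j=0$ gives the self-loop. Give node $(c,u)$ the feature and label $\mathbf e_c/\sqrt N$.

With identity weights, all entries stay nonnegative and ReLU acts trivially. Hence

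$$-L_{QGCN}=\tfrac12\big(1+(1-2^{1-a}|b|)^K\big).$$

This equals $1$ if $b=0$, and is less than $0.57$ otherwise. A graph query can be simulated with $O(1)$ queries to $b$. Detecting a single one among $2^a-1$ bits needs $\Omega(2^a)$ classical queries and $\Omega(2^{a/2})$ quantum queries [21].

For the last claim, take $b=0$ and let each weight be either the identity or the swap of the two coordinates. Then $-L_{QGCN}$ is $1$ or $0$ according to the parity of the number of swaps. The parity of $K$ bits needs at least $K/2$ quantum queries [22]. $\square$

## F Helper lemmas

### F.1 Dyadic averages along a walk

**Lemma 10** *Let $\varphi$ be a scalar eigenfunction of norm one for the kernel of a leg, with eigenvalue $\nu=1-\mu\in[0,1]$. Let $y$ list its values along that leg. For $1\le k\le q$,*

$$\|(I-\Pi_k^+)y\|^2\le2^k\mu,\qquad\mu\|\Pi_k^+y\|^2\le2^{1-k},\qquad\|\Pi_k^-y\|^2\le2^{-k}\mu.$$

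*Proof.* Under the degree-weighted measure, $y_iy_j$ integrates to $\nu^{|i-j|}$. Thus $\|y\|=1$ and

$$\|\Pi_k^+y\|^2=4^{-k}\sum_{i,j\le2^k}\nu^{|i-j|}.$$

Each summand is at least $1-2^k\mu$, which gives the first bound. The second follows from $\mu\sum_j\nu^{|i-j|}\le2$.

Each increment $y_{2i}-y_{2i-1}$ has squared norm $2\mu$. Two distinct increments have inner product $-\mu^2\nu^{2|i-j|-1}\le0$. An alternating mean is $2^{-k}$ times a sum of $2^{k-1}$ increments, so its squared norm is at most $2^{-k}\mu$. $\square$

### F.2 The spectral estimate

**Lemma 11** *For $1\le l\le\ell$ and every function $e$,*

$$\langle G_le,\tilde M_l^{-1}G_le\rangle\le43(q+\sqrt d)\,\langle e,M_le\rangle.$$

*Proof.* For $l=\ell$, both quadratic forms equal $\|e\|^2$, so let $l<\ell$.

Fix the switch times. Any two positions in the spider are connected by a product of the kernels $Q_o$, which is a function of $P$. Both forms are therefore diagonal in an orthonormal eigenbasis of $P$, and they act separately on the $C$ coordinates. It suffices to take $e=\varphi$, a scalar eigenfunction of norm one. Write $T_l\varphi=\tau\varphi$.

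Negative eigenvalues occur only when $d=1$ and $Q_1=P$, in which case there are no switches. Multiplying position $i$ by $(-1)^i$ reverses the sign of the eigenvalue in the correlations $\nu^{|i-j|}$ and changes $\mathsf B$ to $-\mathsf B$. We may thus assume that $\tau$ and all leg eigenvalues are nonnegative.

Put $t=1-\tau$, so that $\langle\varphi,M_l\varphi\rangle\ge t\ge1/\ell$. If $P_l=Q_o$, then layers $l$ and $l+1$ lie on leg $o$ or $o-1$. Since $I-R_m\preceq I-R_{2m}\preceq2(I-R_m)$, the eigenvalue $1-\mu$ of either leg satisfies

$$\mu\le t\le2\mu+1/\ell. \tag{14}$$

**No switch at $l$.** Here $G_l\varphi=(I-\tau\mathsf B)y$, with $y=J_l\varphi$. Put $w_k^\pm=\|\Delta_k^\pm y\|^2$. By (6), the left side is at most

$$\sum_{k=1}^q\Big[w_k^+\frac{(t+\beta_k)^2}{\beta_k}+w_k^-\frac4{\beta_k}\Big]\le\sum_k2\beta_kw_k^++\sum_k\frac{2t^2w_k^+}{\beta_k}+\sum_k\frac{4w_k^-}{\beta_k}.$$

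We bound the three sums using Lemma 10, (14), and $\sum_k2^{-k}/\beta_k\le q+\sqrt d$.

- For $k<q$ we have $w_k^+\le2^{k+1}\mu$, while $w_q^+\le1$ and $\beta_q=\sqrt d/\ell\le\sqrt d\,t$. The first sum is at most $4(q+\sqrt d)t$.
- We have $t\,w_k^+\le2^{2-k}+1/\ell\le5\cdot2^{-k}$. The second sum is at most $10(q+\sqrt d)t$.
- We have $w_k^-\le2^{-k}t$. The third sum is at most $4(q+\sqrt d)t$.

This case contributes at most $18(q+\sqrt d)t$.

**A switch at $l$.** Let $\theta=1-d^{-1/2}$, and let $c$ be the vector with all entries equal to $\varphi(v_0)$. Then $\|c\|=1$ and

$$G_l\varphi=(J_l\varphi-c)-\tau\theta\,\Pi_q^+(J_{l+1}\varphi-c)+(1-\tau\theta)c.$$

Every position is at most $n$ steps from the center, so each of the first two terms has squared norm at most $2nt$. Since $1/d\le nt$, we also have $1-\tau\theta\le t+d^{-1/2}\le2\sqrt{nt}$. Hence $\|G_l\varphi\|^2\le25nt$.

In this case $\tilde M_l\succeq d^{-1/2}I$, and it occurs with probability at most $1/n$. It therefore contributes at most $25\sqrt d\,t$. Adding the two cases proves the lemma, and with it (7). $\square$
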